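\documentclass[10pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\err}{\mathrm{err}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}

\begin{document}
\title{Sharp Time Thresholds for Cluster Separation\\ by Diffusion Single Linkage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how long a diffusion must run before single linkage on the diffusion distances of $n$ sample points separates two density clusters. The kernel is a fixed Gaussian, the density is continuous and positive, and the dimension is at least two. For every such density, a constant fraction of the points is misclassified at all times up to $c\log n$. Under a nondegeneracy condition, with $\kappa=\log(\lambda_1/\lambda_2)$, almost exact separation requires $t-(\log n-2\log\log n)/\kappa\to\infty$, and exact separation requires $t\ge(\log n-\log\log n)/\kappa-O(1)$. For regular pairs of clusters, both bounds are attained when the density of the values of the first eigenfunction has a valley between them. Otherwise, apart from a borderline case, no time works. This failure occurs on an open set of densities with arbitrarily deep valleys.
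\end{abstract}

\section{Introduction}

A density $f$ organizes its domain into a \emph{cluster tree}, formed by the components of the sets $\{f\ge\lambda\}$ \cite{Har81,CD10,EBW15}. A sample from $f$ carries another hierarchy, obtained by running single linkage on diffusion distances at time $t$ \cite{CL06}. Hashemian \cite{Has26} proposes that the two agree when $t$ lies in a metastable window, where the walk has mixed inside the clusters but is unlikely to have left them.

We ask how much of this can be true for any choice of time. In \cite{Has26} agreement is an identity $m_t=g_t\circ m_f$ between population merge heights, with $g_t$ strictly monotone. On a connected domain this identity forces $f$ to be constant: diffusion distance is continuous, so $m_t\equiv0$, while $m_f(x,x)=f(x)$. That observation does not settle the matter for the algorithm. The merge heights of the sample dendrogram tend to zero, but its clusters could still be the right ones.

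We therefore use Hartigan's criterion, which ignores heights. Given two density clusters $A$ and $B$, we count the sample points of $A$ and $B$ missed by the best pair of disjoint clusters in the dendrogram. Separation is \emph{exact} if this count is zero and \emph{almost exact} if it is $o(n)$. Let $\lambda_1>\lambda_2$ be the leading nontrivial eigenvalues of the diffusion operator, and put
\begin{equation}\label{eq:times}
\kappa=\log\frac{\lambda_1}{\lambda_2},\qquad
t_1=\frac{\log n-2\log\log n}{\kappa},\qquad
t_2=\frac{\log n-\log\log n}{\kappa}.
\end{equation}

These times have a geometric meaning. After rescaling, the diffusion embedding is a ribbon of length about $1$ and width $w\approx e^{-\kappa t}$. Its widest empty cross-sections have thickness $r\asymp(\log n)/n$, so single linkage can cut it only at that scale. For $w\ge r$, a ball of radius $r$ holds about $nr^2/w$ points. Few points are isolated only if $nr^2/w\to\infty$, which gives $t_1$. None are isolated only if $nr^2/w\gtrsim\log n$, which gives $t_2$.

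Several earlier results are close to ours. Hartigan \cite{Har81} proved that Euclidean single linkage is consistent on the line and inconsistent in higher dimension, and Penrose \cite{Pen95} described its large clusters through continuum percolation. Our thresholds locate the passage from the second behavior to the first. The picture above draws on maximal spacings \cite{Deh84} and on connectivity in thin strips \cite{BBSK07,DRS11}. Maggioni and Murphy \cite{MM19} obtain metastable windows for data that split into nearly decoupled blocks, and note that the first eigenvector dominates as $t\to\infty$. Nadler and Galun \cite{NG07} show that leading eigenvectors can miss clusters. Spectral methods do recover level set components if low-density points are removed first \cite{PP11,Hof18}. Here all points are kept, as in \cite{Has26}. We know of no earlier lower bound on the diffusion time for this problem.

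The main difficulty is that the embedding is computed from the points being clustered. Convergence of the empirical eigenfunctions \cite{vLBB08,ZXS23} gives accuracy of order $n^{-1/2}$, while the dendrogram is decided at scale $(\log n)/n$. So the uniform approximation argument of \cite{Has26} cannot be used. We instead resample each point inside a small cube. This moves the eigenfunctions by $o(1/n)$ and restores independence at the scale we need.

There are four results. Theorem~\ref{thm:lower} proves the lower bounds $t_1$ and $t_2$. Theorem~\ref{thm:all} proves a lower bound of order $\log n$ for every density, with no spectral assumption. Theorem~\ref{thm:sharp} shows that $t_1$ and $t_2$ are sharp and determines which clusters can be separated at all. Theorem~\ref{thm:example} gives examples of both outcomes. All statements hold simultaneously in $t$, so the lower bounds apply even if an oracle picks the time after seeing the data.

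Sections~\ref{sec:prelim} and~\ref{sec:interface} give the notation and the assumptions. Section~\ref{sec:tools} develops the probabilistic tools. Section~\ref{sec:lower} proves the lower bounds, Section~\ref{sec:sharp} proves sharpness, and Section~\ref{sec:example} constructs the examples.

\section{Preliminaries and notation}\label{sec:prelim}

Let $M\subset\R^d$, $d\ge2$, be the closure of a bounded connected Lipschitz domain $M^\circ$, and let $\Omega$ be a closed ball with $M$ in its interior. The sample $X_1,\dots,X_n$ is i.i.d.\ from $\pi=f\,dx$, where $f$ is continuous and positive on $M$. Its empirical measure is $\nu_n$. A \emph{region} is a compact subset of $M^\circ$ that is the closure of a nonempty connected open set. We fix two disjoint regions $A,B$ and a bandwidth $\sigma>0$.

We write ``whp'' for ``with probability tending to one as $n\to\infty$''. Positive constants $c,C$ may change from line to line. They never depend on $n$, on the time $t$, or on the truncation $m$.

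\subsection{Diffusion operator and diffusion distance}

Let $K_\sigma(x,y)=\exp(-|x-y|^2/\sigma^2)$. For a probability measure $\nu$ on $M$, define
\[
q_\nu(x)=\int K_\sigma(x,y)\,d\nu(y),\qquad
P_\nu u(x)=\frac1{q_\nu(x)}\int K_\sigma(x,y)u(y)\,d\nu(y).
\]
The operator $P_\nu$ is self-adjoint and positive definite in $L^2$ of the probability measure proportional to $q_\nu\nu$. Its transition density with respect to that measure is
\[
k_\nu(x,y)=\frac{K_\sigma(x,y)\int q_\nu\,d\nu}{q_\nu(x)q_\nu(y)}.
\]
Let $1=\lambda_0>\lambda_1\ge\lambda_2\ge\dots>0$ be the eigenvalues of $P_\pi$, with orthonormal eigenfunctions $\psi_\ell$. Hats denote the same objects for $\nu_n$, that is, for the random walk with weights $K_\sigma(X_i,X_j)$. The eigenvalue equation extends every eigenfunction to a real-analytic function on $\R^d$. We write $\Psi=(\psi_1,\dots,\psi_d)$ and $\hat\Psi=(\hat\psi_1,\dots,\hat\psi_d)$.

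For integers $t\ge1$ and $1\le m\le n-1$, the empirical diffusion distance is
\[
\hat d_{t,m}(x,y)^2=\sum_{\ell=1}^m\hat\lambda_\ell^{2t}\big(\hat\psi_\ell(x)-\hat\psi_\ell(y)\big)^2.
\]
The case $m=n-1$ is the untruncated distance. Rescaling does not change the clusters of single linkage, so we set
\[
D=\hat\lambda_1^{-t}\,\hat d_{t,m},\qquad
w_\ell=(\hat\lambda_\ell/\hat\lambda_1)^t\,\mathbf 1_{\{\ell\le m\}}.
\]
Thus $1=w_1\ge w_2\ge\cdots$.

\subsection{Single linkage and separation error}

Let $G_r$ be the graph on the sample whose edges are the pairs with $D\le r$. A \emph{cluster} of the dendrogram is a component of $G_r$ for some $r\ge0$.

\begin{definition}[Separation error]
Let $\err(t,m)$ be the minimum of
\[
\#\{i:X_i\in A\setminus S\}+\#\{i:X_i\in B\setminus S'\}
\]
over all pairs of disjoint clusters $S,S'$, possibly at different heights.
\end{definition}

If $A$ and $B$ lie in different components of a set $\{f\ge\lambda\}$, then Hartigan consistency requires $\err=0$ whp. All our lower bounds use the following observation.

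\begin{lemma}[Obstruction]\label{lem:obstruction}
Suppose that one component $G$ of $G_r$ contains at least $s$ sample points of each of $A$ and $B$, and that every component of $G_r$ misses at least $s$ sample points of $A$. Then $\err(t,m)\ge s$.
\end{lemma}

\begin{proof}
If $S$ lies inside a component of $G_r$, it misses $s$ points of $A$. Otherwise $S$ is a union of components. Then either $S$ is disjoint from $G$ and misses $s$ points of $A$, or $S$ contains $G$ and $S'$ misses $s$ points of $B$.
\end{proof}

\section{Spectral interface}\label{sec:interface}

The precise lower bounds need the first $d$ eigenfunctions to act as local coordinates.

\begin{definition}[Spectral Nondegeneracy Condition]
We say that SNC holds if:
\begin{itemize}
\item[] (SNC1) $\lambda_1>\dots>\lambda_{d+1}$, and $\det\nabla\Psi$ is not identically zero;
\item[] (SNC2) the set $R\subset M^\circ$ where $\nabla\psi_1,\dots,\nabla\psi_{d-1}$ are linearly independent is connected.
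\end{itemize}
\end{definition}

By analyticity, (SNC1) implies $\pi(R)=1$. In the plane, (SNC2) holds whenever $\psi_1$ has finitely many critical points in $M$.

The matching upper bounds involve the density $g$ of the real random variable $\psi_1(X_1)$. Away from critical values, the coarea formula gives
\[
g(s)=\int_{M\cap\{\psi_1=s\}}\frac{f}{|\nabla\psi_1|}\,d\mathcal H^{d-1}.
\]

\begin{definition}[Regular levels and pairs]
A level $s$ is \emph{regular} if $M\cap\{\psi_1=s\}$ contains no critical point of $\psi_1$, meets $\partial M$ in an $\mathcal H^{d-1}$-null set, and meets $M^\circ$ in a nonempty connected set on which $\psi_2$ is not constant. The pair $(A,B)$ is \emph{regular} if every level in the smallest interval $I$ containing $\psi_1(A\cup B)$ is regular.
\end{definition}

At a regular level $g$ is positive, and it is continuous by dominated convergence. For a regular pair, define
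\[
g_0=\min_{\psi_1(A\cup B)}g,\qquad
m_g=\max_{s\in\psi_1(A),\ s'\in\psi_1(B)}\ \min_{[s,s']}g,
\]
where $[s,s']$ is the segment between $s$ and $s'$. So $m_g$ is the merge height of the intervals $\psi_1(A)$ and $\psi_1(B)$ in the cluster tree of $g$. They lie in different components of a superlevel set of $g$ exactly when $m_g<g_0$.

\section{Finite-sample tools}\label{sec:tools}

We use two elementary facts repeatedly.
\begin{itemize}
\item[(F1)] Let a smooth map $\R^d\to\R^j$ have rank $j$ on a compact set $U$. Then all sufficiently $C^1$-close maps send $\pi|_U$ to measures with uniformly bounded densities. To see this, cover $U$ by finitely many balls on which the maps can be completed by coordinate functions to uniformly bi-Lipschitz charts.
\item[(F2)] Fix $\delta>0$. For a deterministic family of at most $e^{\delta^2n}$ sets, whp $\nu_n(S)\le\pi(S)+\delta$ for every member $S$. This follows from Hoeffding's inequality.
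\end{itemize}

\subsection{Decoupling the eigenfunctions from the sample}

Let $\|\cdot\|_-$ be the norm dual to the Sobolev space $H^{d+1}(\Omega)\subset C^1(\Omega)$. It is a Hilbert norm, with $\|\delta_x\|_-\le C$ and $\|\delta_x-\delta_y\|_-\le C|x-y|$. In particular $\|\nu_n-\pi\|_-=O_\Prob(n^{-1/2})$. Since $K_\sigma$ is smooth and $q_\nu\ge c$ on $\Omega$, for every $j\ge d+1$ we have
\begin{equation}\label{eq:lip}
\|P_\nu-P_{\nu'}\|_{C^j(\Omega)\to C^j(\Omega)}+\|k_\nu-k_{\nu'}\|_{C^j(\Omega\times\Omega)}\le C_j\|\nu-\nu'\|_-.
\end{equation}
These operators are compact, and their nonzero spectra on $C^j$ and on $L^2$ agree, with multiplicities. Hence $\hat\lambda_\ell\to\lambda_\ell$ in probability for each $\ell$, as in \cite{vLBB08}.

Tile $\R^d$ by cubes of side $h=n^{-3/5}$. If the cube of $X_i$ is contained in $M$, draw $X_i'$ afresh from $\pi$ conditioned on that cube. Otherwise put $X_i'=X_i$ and call $i$ \emph{exceptional}. There are $O_\Prob(n^{2/5})$ exceptional indices. The $X_i'$ are i.i.d.\ with law $\pi$. Let $\cG$ be the $\sigma$-field they generate. Given $\cG$, the $X_i$ are independent, and each nonexceptional $X_i$ has law $\pi$ conditioned on its cube.

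\begin{lemma}[Frozen eigenfunctions]\label{lem:freeze}
Assume (SNC1) and fix $\beta>0$. For large $n$ there are a deterministic set $\cN$ of maps $\theta:\Omega\to\R^d$, with $\log|\cN|\le n^\beta$ and $\|\theta-\Psi\|_{C^1}\le n^{-1/3}$, and a $\cG$-measurable $\Theta\in\cN$ such that whp, for a suitable choice of signs of the $\hat\psi_\ell$,
\[
\|\hat\Psi-\Theta\|_\infty\le n^{-21/20},\qquad
\max_{\ell\le d}|\hat\lambda_\ell-\lambda_\ell|\le n^{-1/3}.
\]
\end{lemma}

\begin{proof}
The eigenvalues $\lambda_1,\dots,\lambda_d$ are simple. By \eqref{eq:lip} and the resolvent formula for spectral projections \cite{Kat66}, they and their normalized eigenfunctions, viewed in $C^j(\Omega)$, are Lipschitz functions of $\nu$ near $\pi$.

Let $\nu_n'$ and $\Psi'$ be the empirical measure and eigenfunction map of $(X_i')$. The vectors $\delta_{X_i}-\delta_{X_i'}$ are independent and centered, with norm at most $Ch$. So $\mathbb E\|\nu_n-\nu_n'\|_-^2\le Ch^2/n$, and $\|\hat\Psi-\Psi'\|_\infty=O_\Prob(n^{-11/10})$.

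Whp $\Psi'$ lies in the $C^j$ ball of radius $n^{-1/3}$ about $\Psi$. A bounded subset of $C^j(\Omega)$ contains an $\eps$-net in the uniform norm with at most $\exp(C_j\eps^{-d/j})$ elements \cite{KT59}. Take $\eps=n^{-2}$ and $j>\max(d,2d/\beta)$. Let $\cN$ be such a net of the ball, and let $\Theta$ be its element nearest to $\Psi'$.
\end{proof}

We record what this says about $D$. The density $k_{\nu_n}$ is uniformly Lipschitz, so $\hat d_{1,n-1}(x,y)\le C|x-y|$. The terms $\ell\ge j$ of $\hat d_{t,m}^2$ sum to at most $\hat\lambda_j^{2t-2}\hat d_{1,n-1}^2$. Write $\Delta_\ell=|\Theta_\ell(x)-\Theta_\ell(y)|$. Then whp, uniformly in $t,m,x,y$ and for $j\le d+1$,
\begin{equation}\label{eq:D}
\max_{\ell\le d}w_\ell\Delta_\ell-o(1/n)\ \le\ D(x,y)\ \le\ \sum_{\ell<j}w_\ell\Delta_\ell+Cw_j|x-y|+o(1/n).
\end{equation}
Since $\lambda_1>\lambda_2>\lambda_3$, there is also a constant $b>0$ such that whp
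\begin{equation}\label{eq:w}
w_3\le w_2^{1+b}\ \text{ for all }t,m,\qquad
\tfrac12e^{-\kappa t}\le(\hat\lambda_2/\hat\lambda_1)^t\le2e^{-\kappa t}\ \text{ for }0\le t\le\kappa^{-1}\log n.
\end{equation}
From now on $\beta<1/15$ is fixed, sufficiently small in terms of $d$ and $b$. Call a set \emph{empty} if it contains no $X_i$.

\begin{lemma}[Empty sets]\label{lem:void}
Assume (SNC1). Fix $\eps\in(0,1)$ and a compact $U\subset M^\circ$ on which $\nabla\psi_1\ne0$. For each $\theta\in\cN$ let $\mathcal S_\theta$ be a deterministic family of at most $n^C$ subsets of $U$. Suppose that each member has $\pi$-mass at least $1/n$, and that $\theta_1$ varies by at most $n^{-2/3}$ on it. Then, on a $\cG$-measurable event that holds whp, every disjoint union $S$ of members of $\mathcal S_\Theta$ satisfies
\[
\Prob(S\text{ is empty}\mid\cG)\le e^{-(1-\eps)n\pi(S)}.
\]
\end{lemma}

\begin{proof}
On a cube where $|\nabla\psi_1|\ge c$, some partial derivative of $\theta_1$ stays bounded away from zero. So for a nonexceptional $X_i$ in such a cube and any interval $J$,
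\begin{equation}\label{eq:slab}
\Prob(\theta_1(X_i)\in J\mid\cG)\le C|J|/h.
\end{equation}
For large $n$ every cube meeting $U$ lies in $M$ and is of this kind. For fixed $S\in\mathcal S_\theta$, the variables $\Prob(X_i\in S\mid\cG)$ are therefore i.i.d.\ with mean $\pi(S)$ and values in $[0,Cn^{-1/15}]$. By the Chernoff bound, their sum is at least $(1-\eps)n\pi(S)$ except with probability $\exp(-cn^{1/15})$. Take a union bound over $\theta$ and $S$. The resulting inequality is additive in $S$, and conditional independence finishes the proof.
\end{proof}

\subsection{A Peierls estimate for thin boxes}

The next lemma is a variant of the high-density estimates of Deuschel and Pisztora \cite{DP96}. We need it for dependent sites and arbitrary side lengths.

Consider a lattice box with $N$ sites, of dimension between $2$ and $d$, in which each site is open or closed. Open clusters use nearest-neighbor adjacency. Two sites are $*$-adjacent if their sup-distance is one. A \emph{barrier} is a $*$-connected set of closed sites that meets both faces of the box in direction $1$, or both faces in direction $2$.

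\begin{lemma}[Large open cluster]\label{lem:peierls}
For $\delta\in(0,1)$ there is $k_0=k_0(\delta,d)$ with the following property. Suppose $k\ge k_0$ and $\Prob(\text{all of }\Gamma\text{ is closed})\le e^{-k|\Gamma|}$ for every set of sites $\Gamma$.
\begin{itemize}
\item[(i)] For $L\ge1$, a closed $*$-connected set of size at least $L$ exists with probability at most $Ne^{-kL/2}$.
\item[(ii)] Except with probability $2N\exp(-\delta N^{1/d}/2)$, either there is a barrier or one open cluster contains all but $\delta N$ sites.
\end{itemize}
\end{lemma}

\begin{proof}
There are at most $N(3^de)^\ell$ $*$-connected sets of size $\ell$. This gives (i).

For (ii), put $L=N^{1/d}$ and $z=L^{1-d}$. By (i) we may discard the event that some closed $*$-component has size greater than $L$. Let $Z=\sum|\Gamma|^d$, summed over the closed $*$-components of size at most $L$. For $\ell\le L$ we have $e^{z\ell^d}\le1+z\ell^de^\ell$. Expand the product of these bounds over the components. Since components are disjoint, the hypothesis gives
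\[
\mathbb Ee^{zZ}\le\prod_{\Gamma\ *\text{-connected}}\big(1+z|\Gamma|^de^{(1-k)|\Gamma|}\big)\le e^{z\delta N/2}
\]
for large $k_0$. Since $zN=L$, we get $\Prob(Z>\delta N)\le e^{-\delta L/2}$.

The bounding boxes of the closed $*$-components cover at most $Z$ sites. Suppose there is no barrier, and that two uncovered sites $u,v$ lie in different open clusters. Consider the sites adjacent to the cluster of $u$ that can be reached from $v$ without entering that cluster. They are closed, and they separate $u$ from $v$. They are also $*$-connected. Indeed, Tim\'ar \cite[Lemma 2]{Tim13} shows that such a visible boundary is connected in any supergraph in which a generating set of cycles becomes a set of cliques, and here the unit squares generate.

So the bounding box of one closed $*$-component separates $u$ from $v$. The complement of this bounding box is a union of slabs. As there is no barrier, nonempty slabs occur in both directions $1$ and $2$. Slabs in different directions intersect, so the complement is connected. This is a contradiction.
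\end{proof}

\section{Lower bounds on the diffusion time}\label{sec:lower}

We look for a height at which one component already holds most of the sample, while many points of $A$ are still isolated. Both events are controlled by
\[
V(r)=\prod_{\ell=1}^d\min(1,r/w_\ell),
\]
with $r/0=\infty$. This quantity plays the role of the mass of a ball of radius $r$.

\subsection{Isolated points and the giant component}

\begin{lemma}[Isolated points]\label{lem:isolated}
Assume (SNC1). Whp, for all $t,m$ and all $r\ge1/n$ with $nV(r)\le\log n$, the graph $G_r$ has at least $cn\,e^{-CnV(r)}-n^{2/3}$ isolated vertices in $A$.
\end{lemma}

\begin{proof}
The image under $\Psi$ of the interior of $A$ contains an open set. By Sard's theorem there is an interior point $x_0\in A$ such that $z=\Psi(x_0)$ has the following property: for every $j\le d$, the point $(z_1,\dots,z_j)$ is not a critical value of $(\psi_1,\dots,\psi_j)$. By (F1) there is $\eta\in(0,1)$ such that, for all $j$ and all $\theta\in\cN$, the law of $(\theta_1,\dots,\theta_j)(X_1)$ has density at most $C$ within sup-distance $2\eta$ of $(z_1,\dots,z_j)$. Choose a ball $A'\subset A$ that every $\theta\in\cN$ maps within distance $\eta$ of $z$.

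Let $u_1\le\dots\le u_d$, where each $u_\ell$ is either $\infty$ or a power of two in $[1/n,\eta]$. Call two points \emph{close} if their $\theta_\ell$-values differ by at most $u_\ell$ for every $\ell$. Let $T(\theta,u)$ count the sample points in $A'$ that are close to no other sample point. With $v(u)=\prod_{u_\ell<\infty}u_\ell$, we have
\[
\mathbb E\,T(\theta,u)\ge n\pi(A')\,\big(1-Cv(u)\big)_+^{\,n}.
\]
Moving one sample point changes $T$ by at most $2^{d+1}+2$, because two points in the same orthant of the box around a point are close to each other. By McDiarmid's inequality and a union bound, whp $T\ge\mathbb ET-n^{2/3}$ for all $\theta$ and $u$.

Given $t,m,r$, let $u_\ell$ be the power of two in $[2r/w_\ell,4r/w_\ell)$, replaced by $\infty$ if it exceeds $\eta$ or if $w_\ell=0$. Then $v(u)\le CV(r)$. By \eqref{eq:D}, every point counted by $T(\Theta,u)$ is isolated in $G_r$.
\end{proof}

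For $H\ge1$, let $r_H$ be the smallest $r$ with $nr\ge H\log n$ and $nV(r)\ge H$. The first inequality rules out empty cross-sections. The second makes the graph locally well connected.

\begin{lemma}[Giant component]\label{lem:giant}
Assume SNC and fix $\delta>0$. If $H$ is large enough, then whp, for all $t,m$, the graph $G_{r_H}$ has a component with at least $(1-\delta)n$ vertices.
\end{lemma}

\begin{proof}
Write $r=r_H$. Since $V(s)\ge s^d$ for $s\le1$, we have $r\le(H/n)^{1/d}$ for large $n$. Constants in this proof do not depend on $H$.

\emph{Step 1. Reduction to a chart.}
Fix $x\in R$ and a linear function $\chi$ such that $(\psi_1,\dots,\psi_{d-1},\chi)$ is nonsingular at $x$. Put $\Xi_\theta=(\theta_1,\dots,\theta_{d-1},\chi)$. There are a closed ball $U\subset R$ about $x$, a smaller open ball $U'$ about $x$, and a cube $Q$ of side at most one with the following property. For large $n$, the maps $\Xi_\theta$, $\theta\in\cN$, are uniformly bi-Lipschitz on $U$ and satisfy $\Xi_\theta(U')\subset Q\subset\Xi_\theta(U)$.

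It suffices to prove that, for each $\delta'>0$ and large $H$, whp all but $C\delta'n$ of the sample points in $U'$ lie in one component. Indeed, finitely many balls $U'$ cover a compact connected subset of $R$ of mass at least $1-\delta/2$. If $\delta'$ is small compared with the masses of their nonempty intersections, then their components coincide.

\emph{Step 2. The grid.}
Divide the $\ell$th side of $Q$ into $N_\ell=\max(1,\lceil C_0w_\ell/r\rceil)$ equal parts, and put $N=\prod N_\ell$. The \emph{cells} are the preimages in $U$ of the resulting boxes under $\Xi_\theta$. Each has mass between $c/N$ and $C/N$. A site is closed if its cell is empty.

For $\theta=\Theta$, points $y,y'$ in equal or neighboring cells satisfy $\Delta_\ell\le2/N_\ell$ for $\ell<d$, and $|y-y'|\le C/N_d$. By \eqref{eq:D} with $j=d$, they are joined in $G_r$ once $C_0$ is a large constant.

The grid is random, but it satisfies $N_1\ge\dots\ge N_d$ and
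\begin{equation}\label{eq:grid}
\Big(\frac nH\Big)^{1/d}\le N_1\le\frac{Cn}{H\log n},\qquad
N\le\frac{Cn}H,\qquad
N\le CN_1N_2\ \text{ or }\ N_2\ge n^{b'},
\end{equation}
where $b'=b/(2d(1+b))$. The first alternative holds if $w_3\le r$. If $w_3>r$, then \eqref{eq:w} gives $N_2\ge r^{-b/(1+b)}\ge n^{b'}$. We treat all deterministic grids with these properties. There are at most $n^d$ of them.

\emph{Step 3. Percolation.}
We apply Lemma~\ref{lem:peierls} with $\delta'$ and $k=cn/N\ge cH$. A barrier has at least $N_2$ sites, and \eqref{eq:grid} gives
\[
kN_2\ge\min(cn/N_1,\ n^{b'}).
\]
If $N_1\le n^{2/3}$, fix $\theta\in\cN$. The hypothesis of the lemma holds because the sample is i.i.d. The failure probability, including that of a barrier, is at most $\exp(-n^{2\beta})$ since $\beta$ is small. This survives a union bound over $\theta$ and the grids.

If $N_1>n^{2/3}$, take $\theta=\Theta$ and condition on $\cG$. Now the hypothesis follows from Lemma~\ref{lem:void}. Since $kN_2\ge cH\log n$, the failure probability is at most $n^{-d-1}$ for large $H$. This survives a union bound over the grids.

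So whp every grid has an open cluster whose complement in $\Xi_\Theta^{-1}(Q)\cap U$ has mass at most $C\delta'$. There are at most $|\cN|\,n^d\,2^{Cn/H}$ unions of cells in total. By (F2), for large $H$ this complement contains at most $C\delta'n$ sample points.
\end{proof}

\subsection{Lower bound theorem}

\begin{theorem}[Lower bound on the time]\label{thm:lower}
Assume SNC. There are $c,C,C'>0$ such that whp, for all $1\le t\le t_2-C'$ and all $m\ge2$,
\[
\err(t,m)\ \ge\ cn\exp\!\big(-Ce^{\kappa(t-t_1)}\big)\ \ge\ n^{3/4}.
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:giant}, fix $H$ so that whp one component of $G_{r_H}$ contains $cn$ points of each of $A$ and $B$. By minimality, either $nV(r_H)=H$ or $r_H=H(\log n)/n$. Since $V(r)\le r^2/w_2$ and $e^{-\kappa t_1}=(\log n)^2/n$, the bound \eqref{eq:w} gives
\[
nV(r_H)\le H+2H^2e^{\kappa(t-t_1)}.
\]
For $t\le t_2-C'$ we have $e^{\kappa(t-t_1)}\le e^{-\kappa C'}\log n$. If $C'$ is large, then Lemma~\ref{lem:isolated} applies and its main term is at least $n^{4/5}$. Each component contains at most one isolated vertex, so Lemma~\ref{lem:obstruction} gives the claim.
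\end{proof}

In particular, the error is at least a constant times $n$ as long as $t-t_1$ is bounded above.

\subsection{Arbitrary densities}

If we give up the constant $1/\kappa$, no spectral assumption is needed.

\begin{theorem}[Logarithmic time is always necessary]\label{thm:all}
For every $M,f,\sigma,A,B$ as in Section~\ref{sec:prelim}, there is $c>0$ such that whp $\err(t,n-1)\ge cn$ for all $1\le t\le c\log n$.
\end{theorem}

\begin{proof}
Let $\Phi_t=(\lambda_\ell^t\psi_\ell)_{\ell\ge1}$ and $d_t(x,y)=\|\Phi_t(x)-\Phi_t(y)\|$. Each $\Phi_t$ is the image of the smooth map $\Phi_1$ under a linear contraction, so these maps are uniformly bounded in $C^2(\Omega)$. Put $\alpha=1/(5d)$ and $a=n^{-2\alpha}$.

\emph{Step 1. Linearization.}
The eigenfunctions span a dense subspace of $C^1(\Omega)$. Indeed, a functional $T$ that annihilates them annihilates $P_\pi L^2$. The Gaussian convolution of the compactly supported distribution $T/q_\pi$ then vanishes on $M$. By analyticity it vanishes everywhere, and the Fourier transform gives $T=0$. Approximating the coordinate functions by finitely many eigenfunctions, we obtain $d_t(x,y)\ge c_0^t|x-y|$ on $\Omega$ for some $c_0>0$.

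The squared distance is $p(x,x)+p(y,y)-2p(x,y)$, where $p(\cdot,y)=P_\nu^{2t-1}k_\nu(\cdot,y)$. Applying \eqref{eq:lip} to the mixed derivatives of $p$, whp
\[
|\hat d_{t,n-1}(x,y)^2-d_t(x,y)^2|\le C^tn^{-1/3}|x-y|^2.
\]
Hence, uniformly for $t\le c\log n$ with $c$ small, we have $d_t(x,y)\ge n^{-\alpha}|x-y|$ and $\hat d_{t,n-1}=(1+o(1))d_t$. For $x,y$ within distance $O(a)$ of $z$, Taylor's formula also gives $d_t(x,y)=(1+o(1))\|\nabla\Phi_t(z)(x-y)\|$.

\emph{Step 2. Volumes.}
Let $s_1,\dots,s_d\ge n^{-\alpha}$ be the singular values of $\nabla\Phi_t(z)$, and let $J_t(z)$ be their product. By the Cauchy--Binet formula,
\[
J_t^2=\sum_{\ell_1<\dots<\ell_d}(\lambda_{\ell_1}\cdots\lambda_{\ell_d})^{2t}\det(\nabla\psi_{\ell_1},\dots,\nabla\psi_{\ell_d})^2.
\]
Let $\Lambda$ be the largest eigenvalue product whose determinant is not identically zero. Then $J_t\le\Lambda^{t-1}J_1\le C\Lambda^t$ on $\Omega$. By analyticity, $J_t\ge c\Lambda^t$ on some ball $A'\subset A$. We threshold $\hat d_{t,n-1}$ at $\tau=(H\Lambda^t/n)^{1/d}$, with $H$ a large constant.

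\emph{Step 3. A large component.}
Let $z$ range over a connected subset of the lattice $a\mathbb Z^d$ that stays a fixed distance inside $M$ and comes within $da$ of every point of $A\cup B$. Take the cube of side $2da$ centered at $z$ and aligned with the singular directions. Divide it into equal cells with sides comparable to $\tau/s_\ell$, small enough that points in equal or neighboring cells are joined. There are at least $n^\alpha$ cells in each direction. Each has mass at least $cH/n$, and their number is $N\le Cna^d/H$.

Fix $\delta>0$ and take $H$ large. By Lemma~\ref{lem:peierls}, except with probability $\exp(-n^c)$, one open cluster misses at most $\delta N$ cells. A Chernoff bound over the $2^N$ unions of cells shows, with the same kind of exception, that these cells contain at most $C\delta na^d$ sample points. Whp this holds for all $z$ and $t$. Also whp, the cubes of neighboring lattice points share at least $cna^d$ sample points. For small $\delta$ their large components coincide. The resulting component contains $cn$ points of each of $A$ and $B$.

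\emph{Step 4. Isolated points.}
For $x\in A'$, the set $\{y:d_t(x,y)\le2\tau\}$ lies within distance $a$ of $x$. So it has mass at most $C\tau^d/J_t(x)\le CH/n$. The number of sample points in $A'$ with no other sample point within $d_t$-distance $2\tau$ therefore has mean at least $cn$. On this scale $d_t$ is nearly a Euclidean norm, so by a packing bound, moving one point changes this number by at most $C$. By McDiarmid's inequality, whp it is at least half its mean for all $t\le c\log n$. These points are isolated at threshold $\tau$, and Lemma~\ref{lem:obstruction} applies.
\end{proof}

The metastable windows of \cite{Has26} depend on $f$ and $\sigma$ but not on $n$. Theorem~\ref{thm:all} shows that separation fails throughout every such window.

\section{Sharpness and the separable clusters}\label{sec:sharp}

We now study times beyond $t_1$. Throughout this section we assume (SNC1) and put $r=\rho(\log n)/n$ for a constant $\rho>0$. The ribbon breaks at levels where $\rho g<1$ and holds at levels where $\rho g>1$.

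\subsection{Gaps and crossings}

\begin{lemma}[Gaps]\label{lem:gap}
Let $s$ be a regular level with $\rho g(s)<1$. Any fixed neighborhood of $s$ whp contains an interval of length greater than $r$ that contains none of the values $\hat\psi_1(X_i)$. For all $t,m$, no edge of $G_r$ crosses this interval.
\end{lemma}

\begin{proof}
Choose $\eps>0$ with $(1+\eps)^6\rho g(s)\le1-2\eps$. Choose a small $\alpha$ such that $g\le(1+\eps)g(s)$ on $[s-2\alpha,s+2\alpha]$ and $\psi_1$ has no critical point in $M$ at these levels. Pack $[s-\alpha,s+\alpha]$ with as many disjoint intervals $J_j$ of length $(1+\eps)r$ as possible. Put $p_{ij}=\Prob(\Theta_1(X_i)\in J_j\mid\cG)$. Whp
\[
\sum_{i,j}p_{ij}\le\#\{i:|\psi_1(X_i')-s|\le(1+\eps)\alpha\}\le2\alpha(1+\eps)^3g(s)\,n.
\]
The average over $j$ of $\sum_ip_{ij}$ is therefore at most $(1+\eps)^5\rho g(s)\log n$. By Markov's inequality, at least $cn/\log n$ indices $j$ have $\sum_ip_{ij}\le(1-2\eps)\log n$.

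Discard the $O_\Prob(n^{2/5})$ intervals hit by exceptional points. For the remaining indices, \eqref{eq:slab} gives $\max_ip_{ij}=o(1)$. So each of these intervals is missed by all the $\Theta_1(X_i)$ with conditional probability at least $n^{-1+\eps}$. These events are pairwise negatively correlated, because $1-p-p'\le(1-p)(1-p')$. By Chebyshev's inequality, whp one of them occurs. Lemma~\ref{lem:freeze} transfers the gap to $\hat\psi_1$. The last claim follows from $D(x,y)\ge|\hat\psi_1(x)-\hat\psi_1(y)|$.
\end{proof}

For the converse we must also exclude cuts that bend. When the ribbon is thin enough, there are few short cuts, and each costs almost as much as a straight one.

\begin{lemma}[Crossings]\label{lem:cross}
Let $J$ be a compact interval of regular levels on which $\rho g>1$, and let $\delta>0$. There is $\eta>0$ such that whp the following hold for all $t,m$.
\begin{itemize}
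\item[(a)] If $w_2\le\eta(\log n)^2/n$, one component of $G_r$ contains all but $\delta n$ of the sample points in $\psi_1^{-1}(J)$.
\item[(b)] If $w_2\le\eta(\log n)/n$, one component of $G_r$ contains all of them.
\end{itemize}
\end{lemma}

\begin{proof}
Fix $0<\eps<\min(\delta,1)/20$ such that $(1-11\eps)\rho g\ge1+2\eps$ on $J$. We first work near one level $s\in J$. Constants may depend on $s$ and $\eps$, but not on $\eta$.

\emph{Step 1. Coordinates near a level.}
Let $\Sigma=M^\circ\cap\{\psi_1=s\}$, with the measure $\gamma=f|\nabla\psi_1|^{-1}\mathcal H^{d-1}$ of total mass $g(s)$. The function $\psi_2|_\Sigma$ is analytic and nonconstant, so its critical set is null. Choose a relatively compact open $\Sigma_0\subset\Sigma$ whose closure avoids this critical set, with $\gamma(\Sigma_0)\ge(1-\eps)g(s)$. Then $\psi_2(\overline{\Sigma_0})$ lies in the interior of a compact interval $Y$, which in turn lies in the interior of $\psi_2(\Sigma)$. Since $\Sigma$ is connected, it contains an arc along which $\psi_2$ passes from below $Y$ to above $Y$. Thicken this arc to a tube of parallel arcs in $\Sigma$ (for $d=2$, keep the arc). Let $\Sigma_1\subset\Sigma$ be a compact set containing $\Sigma_0$ and the tube.

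Flow along $\nabla\psi_1/|\nabla\psi_1|^2$. Let $U$ be the set swept out by $\Sigma_1$ for times in $[-4\alpha,4\alpha]$. Let $U_s'$ be the set swept out by $\Sigma_0$ for times in $(-\alpha,\alpha)$. Along the flow, $\theta_1$ has derivative $1+o(1)$. So for small $\alpha$ and large $n$, the following hold for all $\theta\in\cN\cup\{\Psi\}$.
\begin{itemize}
\item[(P1)] In the coordinates $(z,\theta_1)$ on $U$, where $z\in\Sigma_1$ labels the flow line, $\pi$ has density at least $1-\eps$ with respect to $\gamma\otimes\mathrm{Leb}$.
\item[(P2)] The image of $\pi|_U$ under $(\theta_1,\theta_2)$ dominates $c\,\mathrm{Leb}$ on $[s-3\alpha,s+3\alpha]\times Y$.
\item[(P3)] We have $\theta_2\in Y$ on the flow lines from $\Sigma_0$, and the image of $\pi|_{U_s'}$ under $(\theta_1,\theta_2)$ has density at most $C$.
\end{itemize}
For (P2), fix the value of $\theta_1$. Along each arc of the tube, $\theta_2$ is uniformly Lipschitz and crosses $Y$. So it spends length at least $c|Y'|$ in any interval $Y'\subset Y$. The density bound in (P3) is (F1). We also take $\alpha$ so small that $g\le(1+\eps)g(s)$ on $(s-\alpha,s+\alpha)$.

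\emph{Step 2. The grid.}
Divide $[s-3\alpha,s+3\alpha]$ into equal columns of width $\omega\in[\eps r/2,\eps r]$. Divide $Y$ into $N_2=\max(1,\lceil w_2|Y|/(\eps r)\rceil)$ equal rows. Under the hypothesis of (a), we have $N_2\le1+C\eta\log n$, and $w_3=o(r)$ by \eqref{eq:w}. We treat all $O(\log n)$ possible values of $N_2$.

Cells are the preimages in $U$ of the grid rectangles under $(\Theta_1,\Theta_2)$. Sites are the rectangles whose column meets $[s-2\alpha,s+2\alpha]$. Let $p$ be the largest integer with $(2p+2)\omega\le(1-5\eps)r$, so that $(2p+1)\omega\ge(1-8\eps)r$. The \emph{window} of a site is the union of the cells at most $p$ columns and at most one row away from it. A site is open if its window is not empty.

Sample points in the windows of equal or neighboring sites satisfy $\Delta_1\le(1-5\eps)r$ and $w_2\Delta_2\le4\eps r$. By \eqref{eq:D} with $j=3$, they are joined in $G_r$.

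\emph{Step 3. No barrier.}
Condition on $\cG$. By (P2) and Lemma~\ref{lem:void}, the hypothesis of Lemma~\ref{lem:peierls} holds with $k=c(\log n)/N_2$. This is as large as we wish when $\eta$ is small and $n$ is large. The number of sites is $N\le Cn/k\le n$, and $N\ge cn/\log n$.

Put $L=\eps\log n/\log(8e)$. By Lemma~\ref{lem:peierls}(i), a barrier of size at least $L$ has probability at most $1/n$ once $k$ is large. A shorter barrier must meet every row. There are at most $2n^{1+\eps}$ $*$-connected sets $\Gamma$ of size less than $L$. Fix one that meets every row.

Follow the flow line of a point $z\in\Sigma_0$ while $\Theta_1$ is within $r$ of the columns of $\Gamma$. Along this piece, $\Theta_2$ stays in $Y$ and varies by $O(r\log n)$, which is less than the height of a row. Choose a row that the piece visits and a site of $\Gamma$ in that row. The flow line stays in the window of this site over a $\Theta_1$-interval of length at least $(1-8\eps)r$. Integrating over $z$ with (P1), the union of the windows of $\Gamma$ has mass at least $(1-10\eps)\,r\,g(s)$. Lemma~\ref{lem:void} gives
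\[
\Prob(\Gamma\text{ is closed}\mid\cG)\le n^{-(1-11\eps)\rho g(s)}\le n^{-1-2\eps}.
\]
Summing over $\Gamma$ and $N_2$, whp none of the grids has a barrier.

\emph{Step 4. Proof of (a).}
Fix $\delta'>0$ and take $\eta$ small. By Lemma~\ref{lem:peierls}(ii), whp one open cluster misses at most $\delta'N$ sites. By (P3), their cells meet $U_s'$ in mass at most $C\delta'$. Since $N\le Cn/k$, we can apply (F2) to all unions of cells intersected with $U'_s$, for all $\theta\in\cN$ and all $N_2$. So all but $C\delta'n$ sample points of $U_s'$ lie in one component of $G_r$.

Now cover $J$ by finitely many intervals $(s-\alpha_s,s+\alpha_s)$ with $s\in J$. By (P1) and the upper bound on $g$, the set $U_s'$ carries a fraction at least $1-3\eps>1/2$ of the mass of $\psi_1^{-1}(J')$, for every subinterval $J'$ of $(s-\alpha_s,s+\alpha_s)$. Hence overlapping intervals give sets $U_s'$ whose intersection has positive mass. Together these sets miss mass at most $3\eps$ of $\psi_1^{-1}(J)$. For small $\delta'$ their components coincide, and (a) follows.

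\emph{Step 5. Proof of (b).}
For small $\eta$ we now have $N_2=1$, and $D\le\Delta_1+\eps r$ for all pairs by \eqref{eq:D} with $j=2$. A single closed site would be a barrier, so all sites are open and their windows meet only one component. Any sample point with $|\psi_1-s|<\alpha_s$ has its $\Theta_1$-value in the column of a site. It is joined to a point of that window, because $(p+1)\omega\le r/2$. The same finite cover of $J$ gives (b).
\end{proof}

\subsection{Separation theorem}

\begin{theorem}[Sharp thresholds and separability]\label{thm:sharp}
Assume SNC and let $(A,B)$ be regular.
\begin{itemize}
\item[(i)] Suppose $m_g<g_0$. For every $\delta>0$ there is $L$ such that whp $\err(t,m)\le\delta n$ for all $t\ge t_1+L$ and all $m$. Moreover, there is $C$ such that whp $\err(t,m)=0$ for all $t\ge t_2+C$ and all $m$.
\item[(ii)] Suppose $m_g>g_0$. There is $c>0$ such that whp $\err(t,m)\ge cn$ for all $t\ge1$ and all $m\ge1$.
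\end{itemize}
\end{theorem}

\begin{proof}
By \eqref{eq:w} and monotonicity in $t$, the hypothesis of Lemma~\ref{lem:cross}(a) holds for $t\ge t_1+L$, and that of (b) holds for $t\ge t_2+C$, when $L$ and $C$ are large. Both hold for all $t$ when $m=1$.

(i) Since $m_g<g_0$, the intervals $\psi_1(A)$ and $\psi_1(B)$ are disjoint, and some level $s$ strictly between them has $g(s)<g_0$. Choose $\rho$ with $\rho g(s)<1<\rho g_0$. Apply Lemma~\ref{lem:cross} to $J=\psi_1(A)$ and to $J=\psi_1(B)$. It gives components of $G_r$ that contain almost all, or in case (b) all, of the sample points of $A$ and of $B$. By Lemma~\ref{lem:gap} they lie on opposite sides of a gap, so they are disjoint.

(ii) Choose $\rho$ with $\rho g_0<1<\rho m_g$. Take a segment that attains $m_g$, and enlarge it slightly within $I$ to an interval $J$ on which $\rho g>1$. The set $\psi_1^{-1}(J)$ meets both $A$ and $B$ in positive mass. By Lemma~\ref{lem:cross}(a), there is $L$ such that one component of $G_r$ contains $cn$ points of each of $A$ and $B$, whenever $t\ge t_1+L$ or $m=1$.

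By symmetry, assume that $g_0$ is attained on $\psi_1(A)$. Then some interior point $s$ of $\psi_1(A)$ has $\rho g(s)<1$. Lemma~\ref{lem:gap} gives a gap near $s$ with $cn$ points of $A$ on each side. Lemma~\ref{lem:obstruction} now gives $\err\ge cn$. The remaining case, $t<t_1+L$ and $m\ge2$, is covered by Theorem~\ref{thm:lower}.
\end{proof}

In case (i), Theorems~\ref{thm:lower} and~\ref{thm:sharp} match. For deterministic sequences $t=t(n)$ and $m=m(n)\ge2$,
\[
\frac{\err(t,m)}{n}\to0\ \text{ in probability}\quad\Longleftrightarrow\quad t-t_1\to\infty.
\]
The probability of exact separation passes from $o(1)$ to $1-o(1)$ within a bounded number of steps around $t_2$.

\section{Geometry of an example}\label{sec:example}

We now verify the assumptions for explicit densities. Both cases of Theorem~\ref{thm:sharp} occur for the same density, however deep its valleys are.

\begin{theorem}[Both outcomes occur]\label{thm:example}
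Let $d\ge2$, $\sigma>0$ and $Q>1$. There are a box $M$, regions $A,B,B'$, and a nonempty set of densities on $M$, open in the uniform norm, for which the following hold.
\begin{itemize}
\item[(i)] Every path between two of the regions contains a point where $f\le Q^{-1}\min_{A\cup B\cup B'}f$.
\item[(ii)] SNC holds, and the pairs $(A,B)$ and $(A,B')$ are regular.
\item[(iii)] The pair $(A,B)$ has $m_g<g_0$, and the pair $(A,B')$ has $m_g>g_0$.
\end{itemize}
In particular, for these densities no choice of $t$ and $m$, even one that depends on the sample and on $f$, makes diffusion single linkage Hartigan consistent.
\end{theorem}

\begin{proof}
\emph{Step 1. One dimension.}
Let $P$ be the diffusion operator of a compactly supported density on $\R$, and let $\xi$ be one step of the walk from $x$. Differentiating gives
\[
(Pu)'(x)=\frac2{\sigma^2}\operatorname{Cov}_x\big(\xi,u(\xi)\big)=\frac2{\sigma^2}\int\operatorname{Cov}_x\big(\xi,\mathbf 1_{\{\xi>y\}}\big)\,u'(y)\,dy.
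\]
The last kernel is continuous, and it is positive for $y$ in the interior of the convex hull of the support. By Jentzsch's theorem \cite[Theorem V.6.6]{Sch74}, the spectral radius of such a kernel is a simple eigenvalue with a positive eigenfunction. So the first nontrivial eigenvalue of $P$ is simple, and its eigenfunction $\varphi$ can be chosen with $\varphi'>0$ everywhere.

\emph{Step 2. A product.}
Let $F_0$ be the even probability density whose restriction to $[0,1]$ is a symmetric tent on $[1/4,3/4]$. Let $\mu(L)$ be the first nontrivial eigenvalue for the density $F_0(\cdot/L)/L$, or equivalently for $F_0$ with bandwidth $\sigma/L$. Being simple, it is analytic in $L$. It is positive and tends to zero as $L\to0$, so it is constant on no interval. Choose $L_1,\dots,L_d$ near $1$ with $\mu(L_1)>\dots>\mu(L_d)$. If they are near enough, then $\mu(L_d)$ exceeds $\mu(L_1)^2$ and the second nontrivial eigenvalue of every factor.

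Put $F_\eps=(1-\eps)F_0+\eps/2$ on $[-1,1]$, and define
\[
M=\prod_{i=1}^d[-L_i,L_i],\qquad f(x)=\prod_{i=1}^dL_i^{-1}F_\eps(x_i/L_i).
\]
The operator $P_\pi$ is a tensor product, and the eigenvalue inequalities persist for small $\eps$. Hence $\lambda_1>\dots>\lambda_{d+1}$ and $\Psi(x)=(\varphi_1(x_1),\dots,\varphi_d(x_d))$. Since $F_\eps\to F_0$, perturbation of simple eigenvalues gives $c\le\varphi_i'\le C$ uniformly for small $\eps$. So SNC holds with $R=M^\circ$, and every interior level of $\psi_1(M)$ is regular. Also
\[
g(\varphi_1(x_1))=\frac{F_\eps(x_1/L_1)}{L_1\varphi_1'(x_1)}\asymp F_\eps(x_1/L_1).
\]

\emph{Step 3. The clusters.}
Take $\lambda>0$ small, and then $\eps$ much smaller than $\lambda/Q$. The set $\{f\ge\lambda\}$ has $2^d$ convex components, one in each orthant. On the coordinate hyperplanes $f\le C\eps$, which gives (i) for any three of these components.

Let $A$ be one component. Let $B$ be its reflection in $\{x_1=0\}$ and $B'$ its reflection in $\{x_2=0\}$. Both pairs have $g_0\asymp\lambda$. For $(A,B)$ we have $m_g\le g(\varphi_1(0))\le C\eps<g_0$. For $(A,B')$ we have $\psi_1(A)=\psi_1(B')$, so $m_g=\max_{\psi_1(A)}g\ge c>g_0$.

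Finally, keep the three regions fixed and perturb $f$ slightly in the uniform norm. By \eqref{eq:lip}, the leading eigenvalues change little, and $\Psi$ changes little in $C^2$. The relevant level sets of $\psi_1$ remain graphs over $(x_2,\dots,x_d)$, and $g$ changes little on these levels. So all the stated properties persist.
\end{proof}

\section{Discussion}

For a fixed Gaussian kernel and a positive density, metastability does not make diffusion single linkage an estimator of the density cluster tree. Separation first becomes possible when $\lambda_1^t$ is a negative power of $n$, long after the walk has mixed on the whole domain. Under our regularity assumptions, the separations that then appear are those of the one-dimensional density $g$, and they can omit arbitrarily deep valleys of $f$. This does not conflict with guarantees for nearly decoupled finite data sets \cite{MM19}. Our results are asymptotic, and they take effect only when the sample is large enough to populate the valleys.

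Several cases remain open. We use the full kernel matrix with a fixed bandwidth, so sparse $k$-NN graphs and bandwidths $\sigma_n\to0$ are not covered. We do not decide the borderline case $m_g=g_0$, or separability when the level sets of $\psi_1$ are disconnected. When $\lambda_1=\lambda_2$, Theorem~\ref{thm:all} still applies, but the two leading eigenvalues are split only by sampling noise. We expect the necessary time to be polynomial in $n$ in that case.

\end{document}
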